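# Linear Restricted Choice and Suslin Sets: Cost Functions and the Role of the Axiom of Choice

Claude

*Autonomous unpublished manuscript*

*(Including Supplementary Material)*

**Abstract.** A linear choice function selects from each menu its least realizable subset, according to a linear order on sets. Sauerwald, Skiba, Fermé and Meyer obtain such a function for every restricted choice structure by well-ordering the realizable sets. We ask when real-valued costs can replace this well-order, and what remains of their existence theorem without the Axiom of Choice. For consistent theories of a countable propositional language, with realizability inherited by completions, we show in ZFC that costs exist exactly when the set of realizable worlds is analytic. In ZF with Dependent Choice, we show that the existence theorem for countably many alternatives is equivalent to the statement that every set of reals is Suslin. This rests on a characterisation of Suslin sets by a single linear order. We give applications to theory change and abstract argumentation. In particular, there is a countable argumentation framework whose preferred extensions admit no cost function.

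## 1 Introduction

A restricted choice structure $\langle A,\mathbb S,\mathbb E\rangle$ specifies alternatives $A$, menus $\mathbb S\subseteq\mathcal P(A)$ and realizable sets $\mathbb E\subseteq\mathbb S$ [13]. A linear choice function orders $\mathbb E$ and answers each menu with its least realizable subset. If there is no realizable subset, it returns a fallback value. The order has to be *smooth*, which means that the required least elements exist. In finite structures this is automatic. In infinite structures it is not.

**Example 1.1.** We are planning backups for the days $0,1,2,\dots$. The alternatives are $(n,\texttt{yes})$ and $(n,\texttt{no})$. A plan is realizable if it contains exactly one alternative for each day and says $\texttt{yes}$ infinitely often. If a backup on day $n$ costs $2^{-n}$, then the full menu contains no cheapest plan. If instead *skipping* day $n$ costs $2^{-n}$, then every menu that contains a realizable plan contains a unique cheapest one. ■

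Sauerwald, Skiba, Fermé and Meyer [13, Sect. 4] prove that a smooth order always exists. They use the Axiom of Choice (AC) to well-order $\mathbb E$. In Example 1.1, this means well-ordering the continuum, although a simple cost function suffices. Two questions arise:

- Which restrictions can be handled by real-valued costs?
- How much of the Axiom of Choice does the existence theorem need?

The second question has a classical predecessor. If the realizable sets are the singletons and every subset of $A$ is a menu, then Zermelo's argument [15] converts any choice function into a linear one, without further use of AC. One may ask whether such a conversion remains possible when the realizable sets are larger.

We show that these questions are governed by *Suslin sets*, the sets of reals that are projections of trees of ordinals. That a Suslin representation yields a smooth order follows from the classical leftmost-branch method [7, 12]. Our main work is the converse. We recover a Suslin representation from an order that is not assumed to be continuous, measurable or well-founded.

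Several earlier results are related. Suslin sets are characterised by semiscales, which are sequences of ordinal-valued functions [12]. Our characterisation uses one arbitrary linear order instead. Sierpiński [14] described the analytic subsets of the line as the ranges of left-continuous functions, which is close in spirit to our result on costs. Van Mill, Pelant and Pol [11] showed that a metrizable space is completely metrizable if points can be selected *continuously* from its closed sets. We impose a rationality condition in place of continuity. Utility theory classifies the obstacles to representing a *given* order by real numbers [2], whereas here the order may be chosen freely. The difference between smooth and well-founded relations is also known from nonmonotonic reasoning [9].

The main contributions are the following:

- **[Cost Functions]** Suppose that the menus are the theories of a countable propositional language, and that realizable theories are consistent and have only realizable completions. In ZFC, a cost function exists if and only if the set of realizable worlds is analytic. More generally, well-ordered chains of size greater than $\kappa$ can be avoided if and only if this set is $\kappa$-Suslin (Theorem 5.1).
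- **[Existence without AC]** In ZF with Dependent Choice (DC), the existence theorem for countable $A$ holds if and only if every set of reals is Suslin. The same is true of the analogue of Zermelo's conversion (Theorem 5.3). For realizable complete theories, the equivalence holds for each restriction separately (Theorem 5.2).
- **[Applications in KR]** We determine which sets of credible worlds carry a real-valued ranking whose minima exist and are expressible by theories. For countable argumentation frameworks, stable extensions admit costs whenever they exist, while preferred extensions need not.

Section 2 provides the background, and Section 3 introduces the structures we study. Section 4 constructs linear choice functions, and Section 5 presents the characterisations. Section 6 contains the applications, and Section 7 concludes. Proofs that are outlined in the main text are given in full in Appendix A.

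## 2 Background on Orders and Suslin Sets

We work in ZF + DC, and say so whenever AC is assumed. Throughout, $\kappa$ is an infinite well-ordered cardinal.

**Sequences.** We write $\Omega=\{0,1\}^{\mathbb N}$ and call its elements *worlds* or *reals*. The set of finite binary strings is $B$, and we fix an enumeration of it. The prefix of $x$ of length $n$ is $x|n$, and $N_s$ is the set of worlds with prefix $s$. Both $\Omega$ and $\kappa^{\mathbb N}$ carry the product of discrete topologies and the lexicographic order. For countable $A$, we identify $\mathcal P(A)$ with a closed subset of $\Omega$.

**Orders.** A linear order is *$\kappa$-short* if every subset that it well-orders has cardinality at most $\kappa$. For instance, $\mathbb R$ is $\omega$-short. We use three standard facts.

- **(F1)** Every non-empty closed subset of $\kappa^{\mathbb N}$ has a least element. It is found by minimising one coordinate after another.
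- **(F2)** The order $\kappa^{\mathbb N}$ is $\kappa$-short. Indeed, let $g$ be the successor of $f$ in a well-ordered subset $W$. Assign to $f$ the shortest prefix of $g$ that is not a prefix of $f$. As $g$ is the least member of $W$ with that prefix, the assignment is injective.
- **(F3)** The order $\omega^{\mathbb N}$ embeds into $[0,1)$, by sending $f$ to the binary number $0.1^{f(0)}01^{f(1)}0\cdots$.

**Suslin Sets.** A set $X\subseteq\Omega$ is *$\kappa$-Suslin* if it is a continuous image of a closed subset of $\kappa^{\mathbb N}$. It is *Suslin* if it is $\kappa$-Suslin for some $\kappa$. Sets of size at most $\kappa$ are $\kappa$-Suslin, and so are finite unions of $\kappa$-Suslin sets.

The $\omega$-Suslin sets are called *analytic*, and their complements are *coanalytic*. Projections of coanalytic sets are $\boldsymbol\Sigma^1_2$, and their complements are $\boldsymbol\Pi^1_2$. Every Borel set is analytic, and by Shoenfield's theorem every $\boldsymbol\Sigma^1_2$ set is $\omega_1$-Suslin [7, 12].

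## 3 Countable and Propositional Choice Structures

We first recall the notions of [13].

**Definition 3.1.** A *restricted choice structure* is a tuple $\mathcal R=\langle A,\mathbb S,\mathbb E\rangle$ with $\emptyset\ne\mathbb E\subseteq\mathbb S\subseteq\mathcal P(A)$. For $S\in\mathbb S$, let $\mathbb E_S=\{E\in\mathbb E\mid E\subseteq S\}$.

- A *choice function* is a map $\triangledown:\mathbb S\to\mathbb E$ with $\triangledown(S)\in\mathbb E_S$ whenever $\mathbb E_S\neq\emptyset$.
- A *smooth order* is a linear order on $\mathbb E$ in which every non-empty $\mathbb E_S$ has a least element.
- A smooth order and a fallback $K\in\mathbb E$ define a *linear choice function*. It returns $\min\mathbb E_S$ if $\mathbb E_S\ne\emptyset$, and $K$ otherwise. The order and the function are *$K$-minimal* if $K=\min\mathbb E$.

Of the postulates in [13], we need only one:

> **(SS3)** If $\triangledown(S_1)\subseteq S_2$ and $\triangledown(S_2)\subseteq S_1$, then $\triangledown(S_1)=\triangledown(S_2)$.

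Linear choice functions satisfy (SS3). Under its premise, both values are minima, and each is at most the other.

**Definition 3.2.** A *cost function* for $\mathcal R$ is a map $u:\mathbb E\to\mathbb R$ that has exactly one minimiser on every non-empty $\mathbb E_S$.

No regularity is required of $u$. We call $\mathcal R$ *countable* if $A$ is countable. The families $\mathbb S$ and $\mathbb E$ may still be uncountable.

Our second class of structures comes from propositional logic over atoms $p_0,p_1,\dots$. The sets of models of theories are exactly the closed subsets of $\Omega$. We denote this family by $\mathbb T$.

**Definition 3.3.** A *propositional structure* has the form $\langle\Omega,\mathbb T,\mathbb E\rangle$. Its *realizable worlds* are the members of $\bigcup\mathbb E$. It is *completion-closed* if $\emptyset\notin\mathbb E$ and $\{x\}\in\mathbb E$ for every realizable world $x$. For non-empty $X\subseteq\Omega$, the *maxichoice structure* of $X$ is
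$$\mathcal M_X=\langle\Omega,\mathbb T,\{\{x\}\mid x\in X\}\rangle .$$

Propositional structures can be encoded as countable ones. For $C\in\mathbb T$, let $\widehat C\subseteq B$ be the set of prefixes of members of $C$. For $S\subseteq B$, let $[S]\in\mathbb T$ be the set of worlds all of whose prefixes lie in $S$. Then
$$\widehat E\subseteq S\iff E\subseteq[S],\qquad\text{and}\qquad[\widehat C]=C. \tag{$\star$}$$
Hence $\mathcal R=\langle\Omega,\mathbb T,\mathbb E\rangle$ and $\widehat{\mathcal R}=\langle B,\mathcal P(B),\{\widehat E\mid E\in\mathbb E\}\rangle$ have the same smooth orders and cost functions, up to renaming. We write $\hat x$ for the set of prefixes of $x$. The map $x\mapsto\hat x$ is a homeomorphism from $\Omega$ onto a closed subset of $\mathcal P(B)$.

**Lemma 3.4.** *A countable or propositional structure with a cost function has an $\omega$-short smooth order.*

*Proof.* By $(\star)$, we may assume $\mathbb E\subseteq\Omega$. Order $\mathbb E$ by cost and break ties lexicographically. This order is smooth. A well-ordered subset has only countably many costs, and by (F2) it has only countably many members of each cost. ∎

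## 4 Linear Choice Functions from Suslin Sets

The following proposition adapts the leftmost-branch method to restricted choice.

**Proposition 4.1.** *Let $\langle A,\mathbb S,\mathbb E\rangle$ be countable and let $K\in\mathbb E$. Suppose that $\mathbb D\subseteq\mathbb E$ is $\kappa$-Suslin and that every member of $\mathbb E$ includes a member of $\mathbb D$. Then there is a $K$-minimal smooth order that embeds into $\kappa^{\mathbb N}$. If $\kappa=\omega$, this order is induced by an injective cost function with values in $[0,1)$.*

*Proof.* Let $Z\subseteq\kappa^{\mathbb N}$ be closed, and let $\pi:Z\to\mathbb D$ be a continuous surjection. For $E\in\mathbb D$, let $\ell(E)$ be the least element of $\pi^{-1}(E)$, which exists by (F1). Writing $\chi_E$ for the characteristic sequence of $E$, define an injection $e:\mathbb E\to\kappa^{\mathbb N}$ by
$$e(E)=\begin{cases}(0,0,0,\dots)&\text{if }E=K,\\ 1^\frown\ell(E)&\text{if }E\in\mathbb D\setminus\{K\},\\ 2^\frown\chi_E&\text{otherwise.}\end{cases}$$
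The order induced by $e$ is $K$-minimal.

For smoothness, let $\mathbb E_S\ne\emptyset$. If $K\subseteq S$, then $K$ is least in $\mathbb E_S$. Otherwise, consider $Z_S=\{f\in Z\mid\pi(f)\subseteq S\}$. This set is closed and non-empty, so it has a least element $f$. As $\ell(E)\in Z_S$ for all $E\in\mathbb D\cap\mathbb E_S$, we have $f=\ell(\pi(f))$, and $\pi(f)$ is least in $\mathbb E_S$. The last claim follows from (F3). ∎

**Corollary 4.2.** *The conclusions of Proposition 4.1 hold for every completion-closed propositional structure whose set $X$ of realizable worlds is $\kappa$-Suslin.*

*Proof.* Apply Proposition 4.1 to $\widehat{\mathcal R}$ with $\mathbb D=\{\hat x\mid x\in X\}$. ∎

**Example 4.3 (Continued from Example 1.1).** Let $p_n$ state that there is a backup on day $n$. The realizable plans form the image $X$ of the continuous map $f\mapsto 0^{f(0)}10^{f(1)}1\cdots$ on $\omega^{\mathbb N}$. Composing $\ell$ with the embedding (F3) gives $u(x)=\sum_{x(n)=0}2^{-n-1}$. Thus, charging for skipped days is a cost function for $\mathcal M_X$, where the menus are arbitrary theories. ■

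## 5 Characterisations of Existence

Our first main theorem shows that the hypothesis of Corollary 4.2 is necessary.

**Theorem 5.1.** *Assume the Axiom of Choice. Let $\mathcal R=\langle\Omega,\mathbb T,\mathbb E\rangle$ be completion-closed, let $X=\bigcup\mathbb E$, and let $K\in\mathbb E$. The following statements are equivalent:*

- *(a) $\mathcal R$ has a $\kappa$-short smooth order.*
- *(b) $X$ is $\kappa$-Suslin.*
- *(c) $\mathcal R$ has a $K$-minimal smooth order that embeds into $\kappa^{\mathbb N}$.*

*In particular, $\mathcal R$ has a cost function if and only if $X$ is analytic.*

*Proof (outline).* The main step is (a) ⇒ (b). We find a set $D\subseteq X$ of size at most $\kappa$ with the following property. A world outside $D$ is realizable exactly when it is the limit of a sequence in $D$ in which each term improves the best choice available from the earlier terms. See Appendix A.1. ∎

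An $\omega$-short order need not embed into $\mathbb R$ [2]. By Theorem 5.1, an $\omega$-short smooth order for $\mathcal R$ can nevertheless be *replaced* by a smooth order that does.

Completion-closedness cannot be omitted. For any $X$ and $a\in X$, the restriction $\{\{a,x\}\mid x\in X\}$ has a cost function, namely one that makes $\{a\}$ cheapest.

The second main theorem does without AC, and places no bound on the order.

**Theorem 5.2.** *In ZF + DC, the following statements are equivalent for every non-empty $X\subseteq\Omega$:*

- *(a) $\mathcal M_X$ has a linear choice function.*
- *(b) $\mathcal M_X$ has a choice function that satisfies (SS3).*
- *(c) There is a linear order on $X$ such that every strictly decreasing sequence that converges in $\Omega$ has its limit in $X$.*
- *(d) $X$ is Suslin.*

*Proof (outline).* The main step is (c) ⇒ (d). We split every $Q\subseteq X$ canonically into a well-ordered sequence of blocks. Each block is bounded above in $Q$ or has its closure inside $X$. Repeated splitting yields a tree of ordinals, and upper bounds along a branch form a non-increasing sequence. See Appendix A.2. ∎

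We can now determine the strength of the existence theorem of [13] for countably many alternatives. Statement (b) below is the analogue of Zermelo's conversion.

**Theorem 5.3.** *In ZF + DC, the following statements are equivalent:*

- *(a) Every countable restricted choice structure has a $K$-minimal linear choice function for each $K\in\mathbb E$.*
- *(b) Every countable structure $\langle A,\mathcal P(A),\mathbb E\rangle$ that has a choice function has one that satisfies (SS3).*
- *(c) Every subset of $\Omega$ is Suslin.*

*Proof (outline).* For (b) ⇒ (c), we enlarge the restriction of $\widehat{\mathcal M_X}$ so that a choice function can be written down explicitly. The menus needed in the proof of Theorem 5.2 are unaffected. See Appendix A.3. ∎

Let AD and $\mathrm{AD}_{\mathbb R}$ be the axioms of determinacy for games on natural numbers and on reals, respectively.

**Corollary 5.4.**

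- *(a) ZF + DC proves that every countable structure with a $\boldsymbol\Sigma^1_2$ restriction $\mathbb E$ has a $K$-minimal linear choice function for each $K\in\mathbb E$.*
- *(b) If ZF is consistent, then ZF + DC is consistent with the existence of a structure $\langle B,\mathcal P(B),\mathbb E\rangle$, with $\mathbb E$ in $\boldsymbol\Pi^1_2$, that has a choice function but none satisfying (SS3).*
- *(c) In ZF + DC + AD, the statements of Theorem 5.3 are equivalent to $\mathrm{AD}_{\mathbb R}$.*

The proof is in Appendix A.3. By (c), the existence theorem for countable $A$ holds in ZF + DC + $\mathrm{AD}_{\mathbb R}$, where the reals cannot be well-ordered. For continuum many alternatives and arbitrary menus, the well-ordering used in [13] is unavoidable.

**Proposition 5.5.** *In ZF + DC, every structure $\langle\Omega,\mathcal P(\Omega),\mathbb E\rangle$ has a linear choice function if and only if $\mathcal P(\Omega)$ can be well-ordered.*

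*Proof.* [“⇐”] Every well-order on $\mathbb E$ is smooth.

[“⇒”] We use a variant of Hausdorff's independent family [6]. Identify the set of alternatives with $\Omega^{\mathbb N}\times\Omega$. Let $\mathbb E$ consist of the pairwise distinct sets
$$E_Y=\{(a,\chi_Y\circ a)\mid a\in\Omega^{\mathbb N}\}\qquad(Y\subseteq\Omega),$$
where $\chi_Y$ is the indicator function of $Y$. Suppose that $E_{Y_0}>E_{Y_1}>\cdots$ in a smooth order, and let $S=\bigcup_nE_{Y_n}$. If $Y$ differs from every $Y_n$, choose $a(n)\in Y\mathbin{\triangle}Y_n$ for each $n$. Then $(a,\chi_Y\circ a)\in E_Y\setminus S$. Hence $\mathbb E_S=\{E_{Y_n}\mid n\in\mathbb N\}$, which has no least element, a contradiction. By DC, every smooth order is therefore a well-order, and it induces a well-order on $\mathcal P(\Omega)$. ∎

## 6 Applications in Knowledge Representation

We return to the two applications proposed in [13].

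### 6.1 Cost Functions in Theory Change

A linear change operator revises a theory $K$ by applying a $K$-minimal linear choice function to the new information [13]. As in credibility-limited revision [5], suppose that the agent considers only the worlds in some set $X\supseteq K$. One may then assign numbers either to theories or, more traditionally, to worlds. Both approaches are available for exactly the same sets $X$.

**Theorem 6.1.** *Assume the Axiom of Choice. Let $K\subseteq X\subseteq\Omega$, with $K$ non-empty and closed. Let $\mathbb E=\{E\in\mathbb T\mid\emptyset\ne E\subseteq X\}$. The following statements are equivalent:*

- *(a) $\langle\Omega,\mathbb T,\mathbb E\rangle$ has a cost function under which $K$ is cheapest.*
- *(b) There is $r:X\to[0,\infty)$ with $r^{-1}(0)=K$ such that, for every $S\in\mathbb T$ meeting $X$, the minimisers of $r$ on $S\cap X$ form a non-empty member of $\mathbb T$.*
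- *(c) $X$ is analytic.*

*Proof.* Theorem 5.1 and Corollary 4.2 give the equivalence of (a) and (c).

[(b) ⇒ (c)] Order $X$ by $r$ and break ties lexicographically. By (F1), this is a smooth order for $\mathcal M_X$. It is $\omega$-short, as in Lemma 3.4. So $X$ is analytic by Theorem 5.1.

[(c) ⇒ (b)] Corollary 4.2 yields a cost function $u\ge0$ for $\mathcal M_X$. Let $r(x)=0$ on $K$, and $r(x)=1+u(\{x\})$ elsewhere. The set of minimisers is $S\cap K$ if this set is non-empty, and a singleton otherwise. ∎

**Example 6.2.** Fix a computable pairing function, and let $p_{\langle i,j\rangle}$ state that a system can move from state $i$ to state $j$. Suppose that the agent is certain that the system terminates. Her credible worlds are
$$\mathrm{WF}=\{x\mid\text{no }f\in\omega^{\mathbb N}\text{ has }x(\langle f(n),f(n+1)\rangle)=1\text{ for all }n\}.$$
This set is coanalytic and not analytic [7]. Hence she has neither costs nor a ranking as in Theorem 6.1. By Corollary 4.2, she does have a smooth order that embeds into $\omega_1^{\mathbb N}$. ■

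### 6.2 Cost Functions in Argumentation

An argumentation framework (AF) is a directed graph $\mathcal F=\langle A,R\rangle$ whose edges are called attacks [3]. A set of arguments is *conflict-free* if there is no attack within it. A conflict-free set is *admissible* if it attacks all its attackers, and *stable* if it attacks all arguments outside it. The *preferred* extensions are the maximal admissible sets. An AF is *finitary* if each argument has finitely many attackers.

Following [13], a semantics $\sigma$ with $\sigma(\mathcal F)\ne\emptyset$ gives the structure $\langle A,\mathcal P(A),\sigma(\mathcal F)\rangle$. Smooth orders and cost functions for extensions refer to this structure. Correspondences between extensions and branches of trees are known from the complexity theory of infinite AFs [1], and we use one in part (c) below.

**Theorem 6.3.** *The following statements hold, where (c) assumes the Axiom of Choice:*

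- *(a) The stable extensions of a countable AF, if there are any, admit a cost function. So do the preferred extensions of a countable finitary AF.*
- *(b) The preferred extensions of a countable AF admit a smooth order that embeds into $\omega_1^{\mathbb N}$.*
- *(c) There is a countable AF with a decidable attack relation such that every smooth order on its preferred extensions has an uncountable well-ordered subset. These extensions admit no cost function.*

*Proof.* The admissible sets and the stable sets are defined by quantification over arguments only, so both families are Borel. Hence the preferred extensions form a coanalytic family.

In a finitary AF, the family of admissible sets is closed. By compactness, so is the family $U_a$ of those $E$ for which $E\cup\{a\}$ has an admissible superset. An admissible $E$ is preferred exactly when, for each $a$, we have $a\in E$ or $E\notin U_a$. This condition is Borel. Now (a) and (b) follow from Proposition 4.1.

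For (c), let $V$ consist of the pairs $(s,t)$ of a binary string and a string of natural numbers of equal length such that
$$s(\langle t(n),t(n+1)\rangle)=1\quad\text{whenever the left side is defined.}$$
Then $V$ is a decidable tree. Moreover, $x\notin\mathrm{WF}$ holds exactly when some $f$ satisfies $(x|n,f|n)\in V$ for all $n$.

The main arguments are the members of $B$ and $V$. Two strings in $B$ attack each other if neither is a prefix of the other. To impose a *requirement* $(a,Y)$, we add a new argument that attacks itself and $a$, and is attacked by every member of $Y$. We impose the following requirements:

- $(s,\{s0,s1\})$, $(s0,\{s\})$ and $(s1,\{s\})$, for each $s\in B$;
- $((s,t),\{s\})$ and $((s,t),Y_{s,t})$, for each $(s,t)\in V$, where $Y_{s,t}$ is the set of its immediate successors in $V$.

A set $E$ is admissible exactly when it consists of main arguments, $E\cap B$ is a chain, and $E$ meets $Y$ for each requirement $(a,Y)$ with $a\in E$. Thus the admissible subsets of $B$ are $\emptyset$ and the sets $\hat x$.

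If $f$ witnesses $x\notin\mathrm{WF}$, then $\hat x\cup\{(x|n,f|n)\mid n\in\mathbb N\}$ is admissible, so $\hat x$ is not preferred. Conversely, let $E\supsetneq\hat x$ be admissible. Then $E\cap B=\hat x$, so $E$ contains a member of $V$. The requirements extend this member to an infinite branch of $V$ whose first components are prefixes of $x$. Hence $x\notin\mathrm{WF}$.

The preferred extensions inside $B$ are therefore exactly the sets $\hat x$ with $x\in\mathrm{WF}$. By $(\star)$, a smooth order on all preferred extensions induces a smooth order for $\mathcal M_{\mathrm{WF}}$. By Theorem 5.1, it is not $\omega$-short. Lemma 3.4 then excludes a cost function. ∎

## 7 Conclusion

We asked what kind of order is needed for linear restricted choice. For completion-closed propositional structures, real-valued costs exist exactly when the realizable worlds form an analytic set (Theorem 5.1). Over ZF + DC, the existence theorem for countably many alternatives is equivalent to all sets of reals being Suslin (Theorem 5.3).

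Two questions remain open here. For an individual countable structure of arbitrary form, Proposition 4.1 gives only a sufficient condition, and an exact criterion would be of interest. Also, the proof of Theorem 5.1 uses AC to select witnesses. We do not know whether, in ZF + DC, a smooth order for an arbitrary completion-closed structure forces its set of realizable worlds to be Suslin.

## A Supplementary Material

Section A.1 proves Theorem 5.1, and Section A.2 proves Theorem 5.2. Section A.3 proves Theorem 5.3 and Corollary 5.4.

### A.1 Short Smooth Orders to Suslin Representations

**Proposition A.1.** *Assume the Axiom of Choice. If a completion-closed propositional structure has a $\kappa$-short smooth order, then its set $X$ of realizable worlds is $\kappa$-Suslin.*

*Proof.* For finite non-empty $F\subseteq X$, the family $\mathbb E_F$ is non-empty by completion-closedness. Let $v(F)=\min\mathbb E_F$, and let $v(\emptyset)$ be a new element above all of $\mathbb E$. Then $F\subseteq G$ implies $v(G)\le v(F)$. Define
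$$g_F(x)=v(F\cup\{x\}),\qquad W_F=\{x\in X\mid g_F(x)<v(F)\}.$$
In the terminology of [4], $W_F$ is the set of violators of $F$. If $x\in W_F$, then $g_F(x)\not\subseteq F$, and so $g_F(x)\setminus F=\{x\}$. Hence $g_F$ is injective on $W_F$.

**[Witnesses.]** By AC, every linear order has a cofinal well-ordered subset. Our order is $\kappa$-short. So for each finite $F\subseteq X$ and each $s\in B$, we can choose $D(F,s)\subseteq W_F\cap N_s$ of size at most $\kappa$ such that
$$\text{for each }z\in W_F\cap N_s\text{ there is }x\in D(F,s)\text{ with }g_F(z)\le g_F(x).\tag{1}$$
Let $D_0=\emptyset$. Obtain $D_{m+1}$ from $D_m$ by adding the members of all $D(F,s)$ with $F\subseteq D_m$ finite and $s\in B$. The set $D=\bigcup_mD_m$ has size at most $\kappa$, and $D(F,s)\subseteq D$ for all finite $F\subseteq D$ and all $s$.

**[The representation.]** Give $D$ the discrete topology. For a sequence $(x_n)\in D^{\mathbb N}$, write $F_n=\{x_0,\dots,x_{n-1}\}$. Let $Z$ be the set of sequences such that, for all $n$,
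$$x_n\in W_{F_n}\qquad\text{and}\qquad x_{n+1}|n=x_n|n.$$
Then $Z$ is closed in $D^{\mathbb N}$. Each member of $Z$ converges in $\Omega$ to the world $z$ with $z|n=x_n|n$ for all $n$. The limit map $\pi:Z\to\Omega$ is thus continuous. It suffices to show that $X=D\cup\pi(Z)$.

**[$\pi(Z)\subseteq X$.]** Suppose that $(x_n)\in Z$ has a limit $z\notin X$. The menu $S=\{x_n\mid n\in\mathbb N\}\cup\{z\}$ is closed, and $\{x_0\}\in\mathbb E_S$. By smoothness, $E=\min\mathbb E_S$ exists. As $E\subseteq X$, we have $z\notin E$. As $E$ is closed and $x_n\to z$, the set $E$ is finite. So $E\subseteq F_n$ for some $n$. This gives $v(F_n)\le E\le v(F_{n+1})$, which contradicts $x_n\in W_{F_n}$.

**[$X\setminus D\subseteq\pi(Z)$.]** Let $z\in X\setminus D$. We construct $(x_n)$ while maintaining $F_n\subseteq D$ and $z\in W_{F_n}$. This holds for $n=0$, because $W_\emptyset=X$.

Given $F_n$, use (1) to choose $x_n\in D(F_n,z|n)$ with $g_{F_n}(z)\le g_{F_n}(x_n)$. Since $x_n\in D$, we have $x_n\neq z$. By injectivity, the inequality is strict. Therefore
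$$v(F_{n+1}\cup\{z\})\le v(F_n\cup\{z\})<v(F_{n+1}),$$
so $z\in W_{F_{n+1}}$. By construction, $x_n\in W_{F_n}$ and $x_n|n=z|n$ for all $n$. Hence $(x_n)\in Z$, and its limit is $z$. ∎

*Proof of Theorem 5.1.* Proposition A.1 gives (a) ⇒ (b), Corollary 4.2 gives (b) ⇒ (c), and (F2) gives (c) ⇒ (a). If there is a cost function, then $X$ is analytic by Lemma 3.4 and Proposition A.1. The converse is Corollary 4.2 with $\kappa=\omega$. ∎

### A.2 Postulate (SS3) to Suslin Representations

This section uses only ZF + DC. Call a closed subset of $\Omega$ *thin* if it has at most one accumulation point. Finite sets are thin, and so is a convergent sequence together with its limit.

**Lemma A.2.** *Suppose that $c$ assigns a world $c(C)\in C\cap X$ to every thin set $C$ that meets $X$. Suppose also that $c(C)\in C'$ and $c(C')\in C$ imply $c(C)=c(C')$. Then statement (c) of Theorem 5.2 holds.*

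*Proof.* For $x,y\in X$, let $x\le y$ if $c(\{x,y\})=x$. This relation is total and antisymmetric. If $c(C)=x$ and $y\in C\cap X$, then the hypothesis, applied to $C$ and $\{x,y\}$, gives $x\le y$. So $c(C)$ is least in $C\cap X$. In particular, every three-element subset of $X$ has a least element. This excludes cycles of length three, so $\le$ is transitive.

Let $x_0>x_1>\cdots$ converge to $z$, and put $C=\{x_n\mid n\in\mathbb N\}\cup\{z\}$. No $x_n$ is least in $C\cap X$. Hence $c(C)=z$, and so $z\in X$. ∎

For the next two statements, fix a linear order on $X$ as in Theorem 5.2(c). Call $Q\subseteq X$ *safe* if its closure in $\Omega$ is included in $X$. Subsets of safe sets are safe.

**Lemma A.3.** *There is a function $I$ that assigns to each non-empty $Q\subseteq X$ a non-empty subset $I(Q)\subseteq Q$ that is safe or has an upper bound in $Q$.*

*Proof.* For $s\in B$, let
$$\mathrm{low}_s(Q)=\{x\in Q\mid x\le y\text{ for all }y\in Q\cap N_s\}.$$
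Suppose first that, for some $s$, both $Q\cap N_s$ and $\mathrm{low}_s(Q)$ are non-empty. Take the first such $s$ in the enumeration of $B$, and let $I(Q)=\mathrm{low}_s(Q)$. Every member of $Q\cap N_s$ is an upper bound of $I(Q)$.

If there is no such $s$, let $I(Q)=Q$. We show that $Q$ is safe. Let $z$ be in the closure of $Q$. For each $n$, the set $Q\cap N_{z|n}$ is non-empty, so $\mathrm{low}_{z|n}(Q)$ is empty. Thus, for every $x\in Q$ and every $n$, there is $y\in Q\cap N_{z|n}$ with $y<x$. By DC, there is a strictly decreasing sequence that converges to $z$. Hence $z\in X$. ∎

**Proposition A.4.** *The set $X$ is Suslin.*

*Proof.* By Hartogs' theorem, there is an infinite well-ordered cardinal $\kappa$ that does not inject into $\mathcal P(\Omega)$.

**[Blocks.]** Put $I(\emptyset)=\emptyset$. For $Q\subseteq X$ and $\alpha<\kappa$, define recursively
$$Q^\alpha=I\Big(Q\setminus\bigcup_{\beta<\alpha}Q^\beta\Big).$$
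These blocks are pairwise disjoint. By the choice of $\kappa$, one of them is empty, and so together they cover $Q$. By Lemma A.3, each block is safe or has an upper bound in $Q$.

**[The representation.]** For $(z,f)\in\Omega\times\kappa^{\mathbb N}$, define
$$P_0=X,\qquad P_{n+1}=\{x\in (P_n)^{f(n)}\mid x(n)=z(n)\}.$$
Let $Z$ be the set of pairs for which every $P_n$ is non-empty. As $P_n$ depends only on $z|n$ and $f|n$, the set $Z$ is closed. Interleaving coordinates identifies $Z$ with a closed subset of $\kappa^{\mathbb N}$. We show that its projection to $\Omega$ is $X$.

**[$X$ is included in the projection.]** Given $z\in X$, define $f$ recursively by letting $f(n)$ be the index of the block of $P_n$ that contains $z$. Then $z\in P_n$ for all $n$, so $(z,f)\in Z$.

**[The projection is included in $X$.]** Let $(z,f)\in Z$. The sets $P_n$ are non-empty and decreasing, and $P_n\subseteq N_{z|n}$. So $z$ lies in the closure of each $P_n$. If some $P_n$ is safe, then $z\in X$.

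Otherwise, no block $(P_n)^{f(n)}$ is safe, because it includes $P_{n+1}$. Each of these blocks therefore has an upper bound in $P_n$. By countable choice, which follows from DC, pick such bounds $y_n\in P_n$. Then $y_n\to z$. Moreover,
$$y_{n+1}\in P_{n+1}\subseteq(P_n)^{f(n)},$$
so $y_{n+1}\le y_n$. If $(y_n)$ is eventually constant, then $z=y_n\in X$ for large $n$. If not, it has a strictly decreasing subsequence, and $z\in X$ by the assumption on the order. ∎

*Proof of Theorem 5.2.* Linear choice functions satisfy (SS3), which gives (a) ⇒ (b). For (b) ⇒ (c), apply Lemma A.2, with $c(C)$ the unique element of $\triangledown(C)$. Proposition A.4 gives (c) ⇒ (d), and Corollary 4.2 gives (d) ⇒ (a). ∎

### A.3 The Strength of the Existence Theorem

**Lemma A.5.** *For $X\subseteq\Omega$, let $\mathcal Q_X=\langle B,\mathcal P(B),\mathbb E\rangle$, where*
$$\mathbb E=\{\hat x\mid x\in X\}\cup\{S\subseteq B\mid[S]\text{ is not thin}\}.$$
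*Then $\mathcal Q_X$ has a choice function. If it has one that satisfies (SS3), then $X$ is Suslin.*

*Proof.* Closed subsets of thin sets are thin. Hence
$$\mathbb E_S=\{\hat x\mid x\in X\cap[S]\}\qquad\text{whenever }[S]\text{ is thin}.\tag{2}$$
Define the value at $S$ by the first applicable rule:

1. If $[S]$ is not thin, return $S$.
2. If some $s\in B$ satisfies $[S]\cap N_s=\{x\}$ with $x\in X$, return $\hat x$ for the first such $s$.
3. If $X\cap[S]\ne\emptyset$, return $\hat x$ for its unique element $x$.
4. Otherwise, return $B$, which belongs to $\mathbb E$.

In rule 3 the element is unique, because the failure of rule 2 makes it an accumulation point of the thin set $[S]$. By (2), these rules define a choice function.

Now let $\triangledown$ be a choice function that satisfies (SS3). For a thin set $C$ meeting $X$, equation (2) gives $\triangledown(\widehat C)=\hat x$ for some $x\in C\cap X$. Put $c(C)=x$. By $(\star)$ and (SS3), the function $c$ satisfies the hypothesis of Lemma A.2. Proposition A.4 shows that $X$ is Suslin. ∎

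*Proof of Theorem 5.3.* Linear choice functions satisfy (SS3), which gives (a) ⇒ (b). Lemma A.5 gives (b) ⇒ (c). Proposition 4.1 with $\mathbb D=\mathbb E$ gives (c) ⇒ (a). ∎

*Proof of Corollary 5.4.* Part (a) follows from Shoenfield's theorem and Proposition 4.1.

For (b), we use a standard consistency result that goes back to Lévy [10]. If ZF is consistent, then there is a model of ZF + DC with a $\boldsymbol\Pi^1_2$ set $X\subseteq\Omega\times\Omega$ whose sections are all non-empty, but which includes the graph of no function $\Omega\to\Omega$. For example, one can take $\{(x,y)\mid y\notin L[x]\}$ in the $L(\mathbb R)$ of an extension of $L$ by $\aleph_1$ Cohen reals.

Work in such a model, and identify $\Omega\times\Omega$ with $\Omega$. If $X$ were Suslin, then $\mathcal M_X$ would have a choice function by Corollary 4.2. Its values on the closed sets $\{x\}\times\Omega$ would give a graph inside $X$. Thus $X$ is not Suslin. By Lemma A.5, $\mathcal Q_X$ has a choice function but none satisfying (SS3).

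The family $\{\hat x\mid x\in X\}$ is $\boldsymbol\Pi^1_2$. The condition that $[S]$ is not thin is analytic, as it asserts that $[S]$ contains two injective sequences with different limits. So the restriction of $\mathcal Q_X$ is $\boldsymbol\Pi^1_2$.

For (c), we use the theorem of Martin and Woodin that, in ZF + DC + AD, the axiom $\mathrm{AD}_{\mathbb R}$ holds if and only if every set of reals is Suslin [8]. The claim then follows from Theorem 5.3. ∎
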